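# The Estimated Range Parameter in Geostatistics When the Smoothness Is Misspecified

Claude

*Autonomous unpublished manuscript*

**Abstract.** In most applications of the Matérn model, the smoothness is fixed at a conventional value and the variance and range are estimated by maximum likelihood. Fixed-domain theory for this procedure assumes that the conventional value is the true one. We determine what happens when it is not. For quasi-uniform designs in one and two dimensions, and for grids in every dimension, the estimated range tends to zero if the model is smoother than the process and to infinity if it is rougher, however small the error. We obtain exact asymptotics, except for one band of smoothness values in dimensions three and above. In the plane, a model that is too smooth gives a variance estimate asymptotic to the mean square of the observed surface divided by $\nu_0\log n$, where $\nu_0$ is the true smoothness. For a generic smooth deterministic surface and half-integer fitted smoothness, the estimated range grows linearly in $n$. Interpolation is asymptotically unaffected by this behaviour. In a gap in the sampled region, however, a collapsing range can drive the coverage of prediction intervals to zero.

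## 1 Introduction

A routine geostatistical analysis fits a stationary Gaussian process with the Matérn covariance

$$\sigma^2K(s;\rho,\nu)=\frac{\sigma^2(|s|/\rho)^\nu}{\Gamma(\nu)2^{\nu-1}}\mathcal K_\nu(|s|/\rho),\qquad s\in\mathbb R^d. \tag{1}$$

The smoothness $\nu$ is usually set to $1/2$, $1$, $3/2$ or $5/2$. The variance $\sigma^2$ and range $\rho$ are estimated, and are then reported as the variability and correlation length of the process.

Zhang (2004) showed that, on a fixed domain with $d\le3$, one can estimate $c=\sigma^2/\rho^{2\nu}$ consistently, but not $\sigma^2$ or $\rho$. Wang & Loh (2011) proved asymptotic normality of the estimator of $c$ when $\rho$ is fixed. Kaufman & Shaby (2013) found that this estimator is monotone in $\rho$, and used this to allow $\rho$ to be estimated over a compact interval. Their simulations make a strong case for estimating it. Castruccio (2026) shows that the fitted range has a random limit. These results take $\nu$ to be correct, an assumption that Kaufman & Shaby single out as the chief limitation of the theory.

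Work on an incorrect $\nu$ has largely avoided the range. Karvonen et al. (2020) and Karvonen & Bachoc (2021) study the variance estimator with the range fixed, and Teckentrup (2020) bounds prediction errors when the estimates stay in a compact set. Karvonen & Oates (2023) show that constant data give an infinite range, and they describe the dependence of the estimates on the underlying function as an important open problem. Karvonen et al. (2019) treat a nonstationary Ornstein–Uhlenbeck model, and Pramanick & Karvonen (2026) the Gaussian covariance. We know of no asymptotic theory for the range estimator in (1) under a wrong smoothness.

Here we give such a theory, with the likelihood maximized over all $\rho>0$. The estimated range turns out to measure the error in $\nu$. Suppose, for example, that $d=2$. If $\nu=3/2$ is fitted to an exponential field, the estimated range is of order $(n\log n)^{-1/3}$ and the estimated variance tends to zero. If the two smoothness values are exchanged, the estimated range is of order $n/\log n$. Theorems 2–4 give the general results, and Theorems 5 and 6 their consequences for prediction. The monotonicity found by Kaufman & Shaby is used throughout, because it holds for any data, whatever generated them.

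## 2 Asymptotic Theory for Estimation and Prediction

### 2.1 Preliminaries

Let $D\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary and volume $|D|$. The sites $S_n=\{s_1,\dots,s_n\}\subset\bar D$ need not be nested, but they are always quasi-uniform. That is, for some $h\asymp n^{-1/d}$, each point of $D$ is within $Ch$ of a site, and distinct sites are at least $h/C$ apart. Here $C$ is a constant that may change from line to line, and all bounds are for large $n$. We write $\preceq$ for the positive semi-definite order, and $X_n\asymp_p a_n$ when $X_n/a_n$ and its reciprocal are both $O_p(1)$. Put

$$\alpha=\nu+d/2,\quad m=\lfloor\nu\rfloor,\quad p=\min(d,2),\quad \ell_n=\begin{cases}1,&d=1,\\ \log n,&d=2,\\ n^{1-2/d},&d\ge3.\end{cases}$$

The data are the values on $S_n$ of a function $z$, and we use the same symbol for the vector of values. We call $z$ a *surface* if it is continuous on $\bar D$ and is not a polynomial of degree at most $m$.

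Write $\kappa=1/\rho$, $w_\kappa(\omega)=\kappa^2+|\omega|^2$ and $e_\omega(s)=\exp(i\omega^Ts)$. Integrals over frequencies use Lebesgue measure divided by $(2\pi)^d$. A *field of smoothness* $\nu_0>0$ is a mean zero stationary Gaussian process $Z$ with spectral density $f_0\asymp w_1^{-\alpha_0}$, where $\alpha_0=\nu_0+d/2$. Its paths are almost surely surfaces.

Let $\Gamma_n(\rho)$ be the correlation matrix given by (1), let $b=\Gamma(\nu)/\{(4\pi)^{d/2}\Gamma(\alpha)\}$, and define

$$R_\kappa=\int w_\kappa^{-\alpha}e_\omega e_\omega^*\,d\omega=b\rho^{2\nu}\Gamma_n(\rho),\qquad Q_\kappa=Q_\kappa(z)=z^*R_\kappa^{-1}z,\qquad G(\kappa)=\log\frac{\det R_1}{\det R_\kappa}.$$

For given $\rho$, the maximum likelihood estimator of $c$ is $\hat c_n(\rho)=bQ_\kappa/n$. The joint estimator is obtained from any global minimizer $\hat\kappa$ over $(0,\infty)$ of

$$L(\kappa)=n\log Q_\kappa-G(\kappa), \tag{2}$$

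by setting $\hat\rho_n=1/\hat\kappa$, $\hat c_n=\hat c_n(\hat\rho_n)$ and $\hat\sigma_n^2=\hat c_n\hat\rho_n^{2\nu}$. Our starting point is Lemma 1 of Kaufman & Shaby (2013) and its proof.

**Theorem 1** (Kaufman & Shaby). *If $\kappa'\le\kappa$, then $R_\kappa\preceq R_{\kappa'}$. Hence $G(\kappa)$ is non-decreasing, and so is $Q_\kappa$ for any data.*

In particular, $Q_0=\lim_{\kappa\to0}Q_\kappa$ exists. Applying $1-x\le-\log x$ to the eigenvalues of $R_{\kappa'}^{-1}R_\kappa$ gives

$$\operatorname{tr}\{(R_\kappa^{-1}-R_{\kappa'}^{-1})R_\kappa\}\le G(\kappa)-G(\kappa'). \tag{3}$$

We use three standard facts. Let $\tilde g$ denote the Fourier transform, let $\|g\|_\kappa^2=\int w_\kappa^\alpha|\tilde g|^2$ for $\kappa\ge0$, and let $H^\alpha(D)$ consist of the restrictions to $\bar D$ of functions with $\|g\|_1<\infty$. First,

$$z^*(R_\kappa+tI)^{-1}z=\min_g\Big\{\|g\|_\kappa^2+t^{-1}\sum_i|g(s_i)-z(s_i)|^2\Big\}. \tag{4}$$

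For $t=0$ the minimum is over interpolants, and it is attained by the kriging predictor $g_\kappa$. Pythagoras' theorem then gives, for $\kappa'\le\kappa$,

$$Q_\kappa-Q_{\kappa'}=\int(w_\kappa^\alpha-w_{\kappa'}^\alpha)|\tilde g_\kappa|^2+\|g_\kappa-g_{\kappa'}\|_{\kappa'}^2. \tag{5}$$

Second, by Theorem 4.1 of Arcangéli et al. (2007), every $u$ with $\|u\|_1<\infty$ satisfies

$$\int_D|u|^2\le Ch^{2\alpha}\|u\|_0^2+Ch^d\sum_i|u(s_i)|^2. \tag{6}$$

Third, for any fixed smoothness,

$$\Gamma_n(\rho)\preceq C(1+\rho/h)^dI,\qquad R_\kappa\succeq C^{-1}\min(h,\rho)^{2\nu}I. \tag{7}$$

The upper bound follows from row sums. The lower bound follows from (4), with $g$ a sum of disjoint bumps of width proportional to $\min(h,\rho)$.

### 2.2 General Bounds for the Likelihood

Define $\tau_\kappa(\omega)=w_\kappa(\omega)^{-\alpha}Q_\kappa(e_\omega)$. Define $\tau_\kappa^+$ and $G^+$ like $\tau_\kappa$ and $G$, with each matrix $R$ replaced by $R+h^{2\nu}I$. The function $\tau_\kappa$ is a leverage function, and Avron et al. (2017) also bound such functions through (4). Combining a pointwise bound with a known total mass is an idea of Li & Yau (1983).

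**Lemma 1.**

1. *We have $\int\tau_\kappa=n$ and $\tau_\kappa^+\le\tau_\kappa\le C(1+w_\kappa^{-d/2})$.*
2. *If $\kappa\ge1$ and $\omega$ vary so that $w_\kappa(\omega)\to\infty$ and $h^2w_\kappa(\omega)\to0$, then $\tau_\kappa(\omega)$ and $\tau^+_\kappa(\omega)$ tend to $|D|$.*
3. *For $\kappa\le1/h$, we have $\kappa G'(\kappa)\le C+C\min\{\ell_n\kappa^p,\ n(\kappa h)^{1/2}\}$.*
4. *If $\kappa\to\infty$ and $\kappa h\to0$, then both $G(\kappa)$ and $G^+(\kappa)$ are asymptotic to $\alpha|D|\kappa$ when $d=1$, and to $\alpha|D|\kappa^2\log\{1/(\kappa h)\}/(2\pi)$ when $d=2$.*

*Proof.* The integral of $\tau_\kappa$ is $\operatorname{tr}(R_\kappa^{-1}R_\kappa)=n$. Write $w=w_\kappa(\omega)$ and $t=\min(1,w^{1/2})$. Let $\chi\in C_c^\infty$ equal one on a ball about the origin containing $\bar D$. Taking $g(s)=\chi(ts)e_\omega(s)$ in (4) gives

$$Q_\kappa(e_\omega)\le t^{-d}\int w_\kappa(\omega+t\xi)^\alpha|\tilde\chi(\xi)|^2d\xi\le Ct^{-d}w^\alpha,$$

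which proves part 1. When $t=1$, we need $\chi=1$ only on $\bar D$. As $w\to\infty$, dominated convergence gives $\limsup\tau_\kappa\le\int\chi^2$, and this can be made arbitrarily close to $|D|$.

For the lower bound, let $g$ attain (4) for the data $e_\omega$ and the matrix $R_\kappa+h^{2\nu}I$. The minimum is at most $Cw^\alpha$. Applying (6) to $g-\chi e_\omega$ therefore gives $\int_D|g-e_\omega|^2\le C(h^2w)^\alpha\to0$. For $\psi\in C_c^\infty(D)$, pairing $g$ with $\psi e_\omega$ yields

$$\Big(\int\psi\Big)^2-o(1)\le\|g\|_\kappa^2\int w_\kappa(\omega+\xi)^{-\alpha}|\tilde\psi(\xi)|^2d\xi\le\tau_\kappa^+(\omega)\Big\{\int\psi^2+o(1)\Big\}.$$

Here dominated convergence applies because $w/w_\kappa(\omega+\xi)\le(1+|\xi|)^2$. Letting $\psi$ approach the indicator of $D$ proves part 2.

Differentiating the log determinant gives

$$\kappa G'(\kappa)=2\alpha\int\kappa^2w_\kappa^{-1}\tau_\kappa\,d\omega, \tag{8}$$

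and likewise for $G^+$. Frequencies $|\omega|>\epsilon/h$ contribute at most $Cn(\kappa h/\epsilon)^2$. For part 3, take $\epsilon=1$ and use part 1 on the other frequencies, together with $\kappa^2/w_\kappa\le(\kappa/|\omega|)^{1/2}$ for the second bound.

For part 4, the integral of $\kappa^2/w_\kappa$ over $|\omega|\le\epsilon/h$ is asymptotic to $\kappa/2$ when $d=1$, and to $\kappa^2\log\{1/(\kappa h)\}/(2\pi)$ when $d=2$. Both dominate $n(\kappa h)^2$. Apply part 2, let $\epsilon\to0$, and integrate (8). ∎

For a field, put $q_n=E(Q_1)/n$. Let $\Sigma_\kappa$ be the covariance matrix on $S_n$ of the part of $Z$ with frequencies $|\omega|\ge\kappa-1$, so that $\Sigma=\Sigma_1$ is the full covariance matrix. Orders like those in part 1 below are studied by Karvonen & Bachoc (2021).

**Lemma 2.** *Let $Z$ be a field of smoothness $\nu_0$.*

1. *The order of $q_n$ is $h^{2(\nu_0-\nu)}$ if $\nu_0<\alpha$, $n^{-1}\log n$ if $\nu_0=\alpha$, and $n^{-1}$ if $\nu_0>\alpha$.*
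2. *For $\kappa\le1/h$, we have $\Sigma_\kappa\preceq C(1+q_n)R_\kappa$. If $\nu>\nu_0$, then also $\Sigma_\kappa\preceq q_n(\epsilon R_\kappa+C_\epsilon h^{2\nu}I)$ for every $\epsilon>0$.*
3. *If $\nu_0\le\alpha$, then $Q_\kappa/E(Q_\kappa)\to1$ in probability for each fixed $\kappa>0$.*

*Proof.* We have $nq_n=\int f_0w_1^\alpha\tau_1$. By Lemma 1, $\tau_1$ is bounded, and it exceeds $|D|/2$ on a set $C\le|\omega|\le1/(Ch)$. By (7), $Q_1(e_\omega)\le Ch^{-2\alpha}$. Hence $nq_n\asymp\int_{|\omega|\le1/h}w_1^{\nu-\nu_0}$, which is part 1.

On $|\omega|\ge\kappa-1$ we have $f_0\le Cw_1^{\nu-\nu_0}w_\kappa^{-\alpha}$. This proves part 2 if $\nu\le\nu_0$. Otherwise use this bound up to $|\omega|=\delta/h$, with $\delta$ small. At higher frequencies $f_0\le C_\delta w_{1/h}^{-\alpha_0}$, and by (7) these contribute at most $C_\delta h^{2\nu_0}I$. This gives the second bound of part 2, and (7) then gives the first.

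Finally, $\operatorname{var}(Q_\kappa)\le C(1+q_n)E(Q_\kappa)$ for fixed $\kappa$, which gives part 3. ∎

The next lemma involves no probability.

**Lemma 3.** *For every surface $z$, the following hold.*

1. *If $\kappa h\to0$, then $g_\kappa\to z$ in $L^2(D)$. Also, $\liminf Q_0>0$.*
2. *If $\kappa h\to0$ and $\kappa\to\infty$, then $\liminf\kappa^{-2\alpha}(Q_\kappa-Q_1)\ge\int_Dz^2$.*
3. *For large $n$, $\hat\kappa$ exists, and $\hat\kappa h\to0$. For each fixed $\kappa_1>0$,*
$$Q_{\hat\kappa}-Q_{\kappa_1}\le\{1+o(1)\}\frac{Q_{\kappa_1}}n\{G(\hat\kappa)-G(\kappa_1)\}_+=o(Q_{\kappa_1}). \tag{9}$$
4. *We have $\hat\kappa^{2\alpha-p}=O(1+\ell_nQ_1/n)$.*

*Proof.* Choose $\phi\in C_c^\infty$ within $\epsilon$ of $z$ on $\bar D$. By (4) and (7), $Q_\kappa\le2\|\phi\|_\kappa^2+C\epsilon^2h^{-2\alpha}$. Thus $h^{2\alpha}Q_\kappa\to0$ when $\kappa h\to0$, and (6) applied to $g_\kappa-\phi$ shows that $g_\kappa\to z$.

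There is a $\psi\in C_c^\infty(D)$, orthogonal to all polynomials of degree at most $m$, with $\int\psi z\ne0$. Then $(\int\psi g_\kappa)^2\le Q_\kappa\int|\omega|^{-2\alpha}|\tilde\psi|^2$, and the last integral is finite because $m+1>\nu$. This completes part 1.

For any non-zero $\psi\in C_c^\infty(D)$, equation (5) and the Cauchy–Schwarz inequality give

$$\kappa^{-2\alpha}(Q_\kappa-Q_1)\ge\Big(\int\psi g_\kappa\Big)^2\Big/\int\frac{\kappa^{2\alpha}}{w_\kappa^\alpha-w_1^\alpha}|\tilde\psi|^2.$$

The fraction under the integral tends to one, and it is at most $Cw_1$ for $\kappa\ge2$. The right side therefore tends to $(\int\psi z)^2/\int\psi^2$. Letting $\psi\to z$ in $L^2(D)$ proves part 2.

Now let $\kappa\ge\epsilon/h$. Since $\sum_iz(s_i)^2\ge n/C$, (7) gives $Q_\kappa\ge n\kappa^{2\nu}/C_\epsilon$. Lemma 1 and (7) give $G(\kappa)\le2\nu n\log(\kappa h)+C_\epsilon n$. Hence, uniformly over these $\kappa$,

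$$\{L(\kappa)-L(1)\}/n\ge-\log(h^{2\alpha}Q_1)-C_\epsilon\to\infty.$$

Also $L(\kappa)\to\infty$ as $\kappa\to0$, because $Q_0>0$ and $\det R_\kappa\to\infty$. So $\hat\kappa$ exists and $\hat\kappa h\to0$. Lemma 1 now gives $\{G(\hat\kappa)-G(\kappa_1)\}_+=o(n)$, and (9) follows from $L(\hat\kappa)\le L(\kappa_1)$.

Along any subsequence on which $\hat\kappa\to\infty$, part 2 and (9) give $\hat\kappa^{2\alpha}\le C(Q_1/n)\ell_n\hat\kappa^p$. This proves part 4. ∎

### 2.3 Estimation When the Model Is Too Rough

We next expand the likelihood at large ranges. Expansions for a fixed design are used by Berger et al. (2001) and Barthelmé & Usevich (2021), but we need one that is uniform in $n$. With $j$ denoting a multi-index, put

$$\eta=2\min(\nu-m,\ m+1-\nu),\qquad N=2\sum_{|j|\le m}(\nu-|j|).$$

Let $\varphi(\kappa)=\kappa^\eta$ if $\nu$ is not an integer, and $\varphi(\kappa)=1/\log(1/\kappa)$ if it is.

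**Lemma 4.** *There are a linear statistic $\beta_n$ of fixed dimension, a quadratic statistic $U_n\ge0$, and a non-zero quadratic form $B\ge0$, such that $|\beta_n|^2+U_n\le CQ_1$ and the following hold.*

1. *As $n\to\infty$ and $\kappa\to0$ in any manner, uniformly in the data,*
$$Q_\kappa-Q_0=\varphi(\kappa)\{B(\beta_n)+o(|\beta_n|^2)\}+O(\kappa^2U_n), \tag{10}$$
$$-G(\kappa)=a_n+N\log(1/\kappa)+N'\log\log(1/\kappa)+o(1)+O(\kappa^2\ell_n). \tag{11}$$
*Here $a_n$ is free of $\kappa$, and the constant $N'$ is zero unless $\nu$ is an integer.*
2. *On $H^\alpha(D)$, $\beta_n$ converges pointwise to a continuous linear surjection $\beta$. For a field with $\nu_0>\max(\nu,\alpha-1)$, $\beta_n$ converges in mean square to a non-degenerate Gaussian vector $\beta$, and $E(U_n)=O(1)$.*
3. *For a field of any smoothness, $E(Q_1-Q_0)\le C(1+q_n)\ell_n$.*

*Proof.* **Step 1: separating a polynomial part.** Let $P$ be the matrix of the monomials $s^j$, $|j|\le2m+2$, on $S_n$, and put $u_j=(i\omega)^j/j!$. When $|j|+|k|$ is even and at most $2m+2$, define

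$$(\Lambda_\kappa)_{jk}=\int_{|\omega|\le1}u_j\bar u_k\{w_\kappa^{-\alpha}-1_{|j|+|k|=2m+2}\,w_0^{-\alpha}\}\,d\omega. \tag{12}$$

Set the other entries to zero. Let $t_r$ be the Taylor polynomial of the cosine of degree $2r$. Then $R_\kappa=R^0+P\Lambda_\kappa P^T+\mathcal E_\kappa$, where $R^0$ and $\mathcal E_\kappa$ are the matrices of the stationary kernels

$$\int w_0^{-\alpha}\{\cos(\omega^Ts)-1_{|\omega|\le1}t_m(\omega^Ts)\}\,d\omega,\qquad\int(w_\kappa^{-\alpha}-w_0^{-\alpha})\{\cos(\omega^Ts)-1_{|\omega|\le1}t_{m+1}(\omega^Ts)\}\,d\omega.$$

We have $|w_\kappa^{-\alpha}-w_0^{-\alpha}|\le\alpha\kappa^2|\omega|^{-2\alpha-2}$. The part of the second kernel from $|\omega|>1$ thus has spectral density $O(\kappa^2w_1^{-\alpha-1})$. Because $m+1>\nu$, the part from $|\omega|\le1$ has every derivative $O(\kappa^2)$ on bounded sets. After multiplication by a cutoff equal to one on $\bar D-\bar D$, its Fourier transform obeys the same bound. Therefore

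$$\pm\mathcal E_\kappa\preceq C\kappa^2R',\qquad R'=\int w_1^{-\alpha-1}e_\omega e_\omega^*\,d\omega\preceq R_1,\qquad\operatorname{tr}(R_1^{-1}R')\le C\ell_n,$$

the last by (8) and Lemma 1.

Put $A_\kappa=R_\kappa-\mathcal E_\kappa$ and $\lambda=A_\kappa^{-1}z$. For $\kappa$ at most a small fixed $\kappa_0$, we have $A_\kappa\succeq R_1/2$ and

$$Q_\kappa-z^TA_\kappa^{-1}z=-\lambda^T\mathcal E_\kappa\lambda+\lambda^T\mathcal E_\kappa R_\kappa^{-1}\mathcal E_\kappa\lambda=O(\kappa^2\lambda^TR'\lambda),\qquad\log\frac{\det R_\kappa}{\det A_\kappa}=O(\kappa^2\ell_n).$$

**Step 2: reduction to a fixed dimension.** Put $A=A_{\kappa_0}$, which lies between two multiples of $R_1$, and define

$$W_n=(P^TA^{-1}P)^{-1},\qquad\beta_n=W_nP^TA^{-1}z,\qquad U_n=z^TA^{-1}R'A^{-1}z.$$

The kernel of $A$ does not depend on $n$, and it reproduces $H^\alpha(D)$ under an equivalent norm. The projections onto its translates at $S_n$ converge strongly to the identity, since the sites become dense. Hence $W_n^{-1}$ converges to the Gram matrix of the monomials, which is positive definite. It follows that $|\beta_n|^2+U_n\le CQ_1$.

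Under the covariance $A$, the generalized least squares estimator $\beta_n$ is uncorrelated with the residuals. Passing to $A_\kappa$ changes only the covariance of $\beta_n$, from $W_n$ to $V=W_n+\Lambda_\kappa-\Lambda_{\kappa_0}$. Moreover, $V\succeq I/C$ because $A_\kappa\succeq A/C$. Up to terms free of $\kappa$, we therefore have $z^TA_\kappa^{-1}z=\beta_n^TV^{-1}\beta_n$ and $\log\det A_\kappa=\log\det V$. Also

$$\lambda=A^{-1}\{z-P(\beta_n-W_nV^{-1}\beta_n)\},$$

so $\lambda^TR'\lambda\le C(U_n+|\beta_n|^2)$.

**Step 3: expanding $V$.** Use block 1 for $|j|\le m$ and block 2 for $|j|>m$. Let $\Pi$ project block 1 onto the coordinates of degree $m$.

Suppose that $\nu$ is not an integer. Rescaling (12) gives

$$V_{jk}=W'_{jk}+\mu_{jk}\kappa^{|j|+|k|-2\nu}+O(\kappa^2).$$

Here $W'$ is $W_n$ plus a constant matrix, and $\mu_{jk}$ is (12) with $\kappa=1$ and the integral extended to $\mathbb R^d$. Put $x=\kappa^{\nu-m}$, $y=\kappa^{m+1-\nu}$ and $T=\operatorname{diag}(\kappa^{\nu-|j|})_{|j|\le m}$. Then $T=x\Pi+o(x)$ and

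$$TV_{11}T\to M,\qquad TV_{12}=x\Pi W'_{12}+yM'+o(x+y),\qquad V_{22}=W'_{22}-y^2M''+o(x^2+y^2), \tag{13}$$

for constant matrices $M$, $M'$ and $M''$. The Gram matrix $M$ is positive definite. The matrix $M''$ is supported on the coordinates of degree $m+1$, and it is positive definite there because $w_1^{-\alpha}<w_0^{-\alpha}$.

Suppose that $\nu=m$. The entries with $|j|+|k|<2m$ are as before. For $|j|+|k|=2m$, the entry (12) is $\mu_{jk}\log(1/\kappa)+O(1)$, where $\mu_{jk}$ is now the integral of $u_j\bar u_k$ over the unit sphere. For $|j|+|k|>2m$, it is $O(\kappa)$. Take $x=\{\log(1/\kappa)\}^{-1/2}$ and $y=0$, and replace the entries of $T$ of degree $m$ by $x$. Then (13) holds again, and $M$ is block diagonal with two positive definite Gram matrices as blocks.

In both cases $W'_{22}\succeq I/C$, since $V\succeq I/C$. Put $\zeta=(W'_{22})^{-1}\beta_{n,2}$ and $\xi=\Pi(\beta_{n,1}-W'_{12}\zeta)$. Taking the Schur complement of $V_{22}$ gives

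$$\beta_n^TV^{-1}\beta_n=\beta_{n,2}^T\zeta+y^2\zeta^TM''\zeta+(x\xi-yM'\zeta)^TM^{-1}(x\xi-yM'\zeta)+o\{(x^2+y^2)|\beta_n|^2\},$$

and $\det V\sim\det M\det W'_{22}/(\det T)^2$. The second relation proves (11).

In the first relation, the leading term is the limit as $\kappa\to0$. Divide the next two terms by $\varphi=\max(x,y)^2$, and let $\kappa\to0$ and $n\to\infty$. The limit defines $B$ and proves (10). If $x\ge y$, then $B>0$ when $\zeta=0$ and $\xi\ne0$. If $x<y$, then $B>0$ when $M''\zeta\ne0$. So $B$ is non-zero.

**Step 4: parts 2 and 3.** The strong convergence in Step 2 shows that $\beta_n$ converges on $H^\alpha(D)$. The limit is surjective because it recovers the coefficients of polynomials.

If $\nu_0>\nu$, the true covariance is dominated by a multiple of the kernel of $A$. The same strong convergence then makes $\beta_n$ Cauchy in mean square. By the Gauss–Markov theorem, $\operatorname{cov}(\beta_n)\succeq(P^T\Sigma^{-1}P)^{-1}$. This is at least $I/C$, by (4) with smoothness $\nu_0$.

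For even $\phi\ge0$ and $r\ge1$, the $r$th powers of the eigenvalues of $R_1^{-1}\int\phi\,w_1^{-\alpha}e_\omega e_\omega^*$ sum to at most $\int\phi^r\tau_1$. To see this, take $R_1$-orthonormal eigenvectors $v_i$. Each eigenvalue is the mean of $\phi$ under the probability density $w_1^{-\alpha}|v_i^Te_\omega|^2$. These densities sum to $\tau_1$, and Jensen's inequality gives the claim.

Thus $R_1^{-1/2}R'R_1^{-1/2}$ has bounded Schatten $r$-norm if $r>d/2$, and $R_1^{-1/2}\Sigma R_1^{-1/2}$ has bounded Schatten $r'$-norm if $r'(\nu_0-\nu)>d/2$. When $\nu_0>\max(\nu,\alpha-1)$, these exponents can be chosen conjugate. Hölder's inequality then bounds $E(U_n)=\operatorname{tr}(A^{-1}R'A^{-1}\Sigma)$.

For any $\nu_0$, Lemma 2 gives $E(|\beta_n|^2+U_n)\le C(1+q_n)\ell_n$. By (10), the same bound holds for $E(Q_\kappa-Q_0)$ at a small fixed $\kappa$. It holds for $E(Q_1-Q_\kappa)$ by (3) and Lemmas 1 and 2. ∎

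We can now state the first main result. For $d\le2$, its condition on the field is simply $\nu_0>\nu$.

**Theorem 2.** *Suppose that the data come either*

1. *from a field of smoothness $\nu_0>\max(\nu,\alpha-1)$, in which case $B(\beta)>0$ almost surely; or*
2. *from a surface in $H^\alpha(D)$ that lies outside the proper closed subspace on which $B(\beta)=0$.*

*Then $\hat\rho_n\to\infty$, and*

$$\hat c_n\hat\rho_n^{\,\eta}\to\frac{b\eta B(\beta)}N\quad(\nu\text{ not an integer}),\qquad\hat c_n(\log\hat\rho_n)^2\to\frac{bB(\beta)}N\quad(\nu\text{ an integer}).$$

*In case 1 the convergence is in probability, and $\hat c_n\asymp_pq_n$. In case 2, $\hat c_n\asymp1/n$.*

*Proof.* In case 1, all limits and orders are in probability. In both cases $\ell_nQ_1/n\to0$, $U_n=O(1)$ and $\beta_n\to\beta$. Lemma 3 gives $\hat\kappa=O(1)$.

By (10), there are arbitrarily small fixed $\kappa_1<\kappa_2$ for which $Q_{\kappa_2}-Q_{\kappa_1}$ stays bounded away from zero. In case 1 this holds with probability as close to one as we wish. The bound in (9) is $O(\ell_nQ_1/n)$, which tends to zero. By monotonicity, $\hat\kappa<\kappa_2$ for large $n$. Hence $\hat\kappa\to0$.

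Since $Q_0$ is bounded below and $\kappa^2\ell_n=o\{n\varphi(\kappa)/Q_0\}$, Lemma 4 gives, whenever $\kappa\to0$,

$$L(\kappa)=a_n'+\{B(\beta)+o(1)\}\frac{n\varphi(\kappa)}{Q_0}+N\log(1/\kappa)+N'\log\log(1/\kappa)+o(1).$$

If $\nu$ is not an integer, put $v=nB(\beta)\kappa^\eta/Q_0$. Up to a constant, $L=\{1+o(1)\}v-(N/\eta)\log v+o(1)$. Comparison with $v=N/\eta$ shows that $v\to N/\eta$ at the minimizer.

If $\nu$ is an integer, put $t=\log(1/\kappa)$. Then $L-a_n'=\{1+o(1)\}\{nB(\beta)/(Q_0t)+Nt\}$, so $t^2\sim nB(\beta)/(NQ_0)$ at the minimizer.

By (10), $\hat c_n\sim bQ_0/n$, and the two limits follow. Finally, $\kappa_1^{2\alpha}Q_1\le Q_{\kappa_1}\le Q_0+O(1)$, so $Q_0$ has the same order as $Q_1$. Lemmas 2 and 3 give that order. ∎

For every half-integer $\nu$, we have $\eta=1$. A generic smooth response therefore gives $\hat\rho_n$ asymptotically proportional to $n$, in every dimension. For integer $\nu$, it gives $\log\hat\rho_n$ asymptotically proportional to $n^{1/2}$.

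### 2.4 Estimation When the Model Is Too Smooth

When $d\le2$, the integral (8) is dominated by frequencies that the design resolves. When $d\ge3$, frequencies of order $1/h$ contribute to first order, and the arrangement of the sites enters. We therefore make the following assumption.

**Condition A.** Either $d\le2$; or $S_n=\bar D\cap h\mathbb Z^d$ and $f_0(\omega)\sim a|\omega|^{-2\alpha_0}$ as $|\omega|\to\infty$, for some $a>0$.

The tail assumption holds for every isotropic Matérn field. Put $\Theta=0$ if $d\le2$. If $d\ge3$ and $\nu_0<\alpha$, write $\langle\cdot\rangle$ for the average over $[-\pi,\pi]^d$, and define

$$F_t(\theta)=\sum_{k\in\mathbb Z^d}|\theta+2\pi k|^{-2t},\qquad r_0=\frac{F_{\alpha_0}}{F_\alpha},\qquad r_1=\frac{F_{\alpha+1}}{F_\alpha},\qquad\Theta=\frac{\langle r_0r_1\rangle}{\langle r_0\rangle\langle r_1\rangle}.$$

**Lemma 5.** *Assume Condition A. Fix $\kappa_1>0$, let $\kappa\ge2\kappa_1$ with $\kappa h\to0$, and put*

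$$\Delta=R_\kappa^{-1}-R_{\kappa_1}^{-1},\qquad\Theta_n=\frac{\operatorname{tr}(\Delta\Sigma_\kappa)}{q_n\{G(\kappa)-G(\kappa_1)\}}.$$

1. *If $\nu>\nu_0$, $\kappa_1=1$ and $\kappa\to\infty$, then $\Theta_n\to\Theta<1$.*
2. *If $\nu<\nu_0\le\alpha-1$, then $\liminf\Theta_n\ge\Theta>1$, and $\Theta=\infty$ when $\nu_0=\alpha-1$.*
3. *If $d\ge3$ and $\nu_0<\alpha$, then $G(\kappa)-G(\kappa_1)\sim\alpha\langle r_1\rangle nh^2(\kappa^2-\kappa_1^2)$ and $E(Q_{\kappa_1})\sim nq_n$.*

*Proof.* **The case $d\le2$.** Only part 1 arises. Let $x_i\ge y_i$ be the ordered eigenvalues of $h^{2\nu}R_\kappa^{-1}$ and $h^{2\nu}R_1^{-1}$. They are bounded, by (7). Hence

$$h^{2\nu}\operatorname{tr}\Delta=\sum_i(x_i-y_i)\le C\sum_i\log\frac{1+x_i}{1+y_i}=C\{G(\kappa)-G^+(\kappa)\}=o\{G(\kappa)\},$$

by Lemma 1. Lemma 2 and (3) now give $\Theta_n\le\epsilon+o(1)$ for every $\epsilon>0$.

**The case $d\ge3$.** Put $\omega=\theta/h$, with $\theta\notin2\pi\mathbb Z^d$. Let $\chi\in C_c^\infty$ equal one on $\bar D$. Any finite sum $g=\chi\sum_kc_ke_{(\theta+2\pi k)/h}$ with $\sum_kc_k=1$ interpolates $e_\omega$, and

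$$h^{2\alpha}\|g\|_\kappa^2\to\Big(\int\chi^2\Big)\sum_kc_k^2|\theta+2\pi k|^{2\alpha}.$$

Letting $\chi$ approach the indicator of $D$, and $c_k$ approach $|\theta+2\pi k|^{-2\alpha}/F_\alpha$, gives $\limsup h^{2\alpha}Q_\kappa(e_\omega)\le|D|/F_\alpha$.

By Lemma 1 and (7), $\tau_\kappa(\theta/h)\le C\min(1,|\theta|^{-2\alpha})$. Its integral over $\theta$ is $nh^d\to|D|$, which is also the integral of its upper limit bound $|D||\theta|^{-2\alpha}/F_\alpha$. Hence

$$h^{2\alpha}Q_\kappa(e_{\theta/h})\to|D|/F_\alpha(\theta) \tag{14}$$

locally in measure. This argument needs only that $\kappa h\to0$ and that $\kappa$ is bounded below. Dominated convergence in (8), and in $E(Q_{\kappa_1})=\int f_0Q_{\kappa_1}(e_\omega)$, proves part 3 and shows that $q_n\sim a\langle r_0\rangle h^{2(\nu_0-\nu)}$.

By passing to subsequences, we may assume that (14) holds almost everywhere. Let $g_\kappa$ be the kriging interpolant of $e_\omega$. By (5),

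$$\Phi_n(\theta):=\frac{h^{2\alpha-2}e_\omega^*\Delta e_\omega}{\alpha(\kappa^2-\kappa_1^2)}\ge h^{2\alpha-2}\int_{|\xi|\ge\delta/h}|\xi|^{2\alpha-2}|\tilde g_\kappa(\xi)|^2d\xi,$$

where $\delta$ is half the distance from $\theta$ to $2\pi\mathbb Z^d$. We have $\|g-g_\kappa\|_\kappa^2=\|g\|_\kappa^2-Q_\kappa(e_\omega)$. By (14), replacing $g_\kappa$ on the right by a nearly optimal $g$ therefore causes an arbitrarily small limiting error. Evaluating the integral for $g$ gives

$$\liminf\Phi_n\ge\Phi:=|D|F_{\alpha+1}/F_\alpha^2.$$

Since $\operatorname{tr}(\Delta\Sigma_\kappa)=\int_{|\omega|\ge\kappa-1}f_0\,e_\omega^*\Delta e_\omega$, Fatou's lemma yields $\liminf\Theta_n\ge\Theta$.

For the reverse inequality, let $F^{(n)}$ be the periodization of $(\kappa^2h^2+|\theta|^2)^{-\alpha}$. By (3) and part 3,

$$\limsup\langle F^{(n)}\Phi_n\rangle\le|D|\langle r_1\rangle=\langle F_\alpha\Phi\rangle.$$

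Together with the pointwise lower limit, this forces $F^{(n)}\Phi_n\to F_\alpha\Phi$ in $L^1$. If $\nu>\nu_0$, the periodization of $h^{-2\alpha_0}f_0(\theta/h)1_{|\theta|\ge(\kappa-1)h}$, divided by $F^{(n)}$, is bounded and tends to $ar_0$. Hence $\Theta_n\to\Theta$.

**The sign of $\Theta-1$.** Write

$$\Gamma(t)F_t(\theta)=\int_0^\infty u^{t-1}\prod_i\vartheta(u,\theta_i)\,du,\qquad\vartheta(u,x)=\sum_{k\in\mathbb Z}e^{-u(x+2\pi k)^2}.$$

Poisson summation and Jacobi's triple product give

$$\partial_x\log\vartheta(u,x)=-\sum_{j\ge1}\frac{\sin x}{\cosh\{(2j-1)/(4u)\}+\cos x}.$$

For $0<x<\pi$, this is strictly decreasing in $u$. The density proportional to $u^{\alpha-1}\prod_i\vartheta(u,\theta_i)$ therefore decreases in likelihood ratio order as any $|\theta_i|$ increases.

The ratio $F_t/F_\alpha$ is a constant times the mean of $u^{t-\alpha}$ under this density. It is thus strictly decreasing in each $|\theta_i|$ if $t>\alpha$, and strictly increasing if $t<\alpha$. Chebyshev's association inequality, applied one coordinate at a time, shows that $\Theta-1$ has the sign of $\nu_0-\nu$. When $\nu_0=\alpha-1$, we have $r_0r_1\sim|\theta|^{-d}$ at the origin, so $\Theta=\infty$. ∎

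**Theorem 3.** *Let $Z$ be a field of smoothness $\nu_0<\nu$, assume Condition A, and put $\overline{Z^2}=|D|^{-1}\int_DZ^2$. Then $\hat c_n/q_n\to b$ and the following hold, with all limits in probability.*

1. *If $d=1$,*
$$\hat\sigma_n^2\to\frac{\Gamma(\nu)}{\pi^{1/2}\Gamma(\nu+1/2)}\,\overline{Z^2},\qquad\hat\rho_n\asymp_pn^{-(1-\nu_0/\nu)}.$$
2. *If $d=2$,*
$$\hat\sigma_n^2\log n\to\overline{Z^2}/\nu_0,\qquad\hat\rho_n\asymp_pn^{-(1-\nu_0/\nu)/2}(\log n)^{-1/(2\nu)}.$$
3. *If $d\ge3$,*
$$\hat\sigma_n^2(\hat\rho_n/h)^{d-2}\to\frac{b\,\overline{Z^2}}{(1-\Theta)\langle r_1\rangle},\qquad\hat\rho_n\asymp_ph^{1-\nu_0/(\alpha-1)}.$$

*Proof.* Define $k_n$ by $k_n^{2\alpha-p}=q_n\ell_n$. Then $k_n\to\infty$, and $(k_nh)^{2\alpha-p}$ has order $h^{2\nu_0}$, multiplied by $\log n$ when $d=2$. Fix $u>0$ and put $\kappa=uk_n$. By Lemmas 1 and 5, $G(\kappa)\sim\gamma u^pk_n^p\ell_n$, where in the three cases

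$$\gamma=\alpha|D|,\qquad\gamma=\frac{\alpha|D|\nu_0}{4\pi\nu},\qquad\gamma=\alpha|D|^{2/d}\langle r_1\rangle.$$

Let $\Delta=R_\kappa^{-1}-R_1^{-1}$, so that $Q_\kappa-Q_1=Z^T\Delta Z$. For fixed $J$, split $Z$ into independent parts $Y_1$, $Y_2$ and $Y_3$, with frequencies $|\omega|\le J$, $J<|\omega|<\kappa-1$ and $|\omega|\ge\kappa-1$.

The part $Y_1$ is smooth and does not depend on $n$. Part 2 of Lemma 3, and (4) with $g=\chi Y_1$, show that $\kappa^{-2\alpha}Y_1^T\Delta Y_1\to\int_DY_1^2$. Lemma 1 gives

$$\kappa^{-2\alpha}E(Y_2^T\Delta Y_2)\le C\int_{|\omega|>J}f_0.$$

Put $Y=Y_1+Y_2$. Letting $J\to\infty$, we obtain $\kappa^{-2\alpha}Y^T\Delta Y\to\int_DZ^2$ in probability. Its mean is bounded, again by Lemma 1.

By Lemma 5, $E(Y_3^T\Delta Y_3)=\{\Theta+o(1)\}q_nG(\kappa)$, which is $O(\kappa^{2\alpha})$. Lemma 2 gives $\Delta\Sigma_\kappa\Delta\preceq Cq_n\Delta$. The variances of $Y_3^T\Delta Y_3$ and $Y^T\Delta Y_3$ are therefore $O(q_n\kappa^{2\alpha})=o(\kappa^{4\alpha})$. Hence

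$$k_n^{-2\alpha}(Q_{uk_n}-Q_1)\to u^{2\alpha}\int_DZ^2+\Theta\gamma u^p.$$

Since $Q_1/(nq_n)\to1$ and $k_n^{2\alpha}=o(nq_n)$, it follows that

$$\frac{L(uk_n)-L(1)}{k_n^p\ell_n}\to u^{2\alpha}\int_DZ^2-(1-\Theta)\gamma u^p. \tag{15}$$

By Theorem 1, both terms in (2) are monotone. Their limits are continuous, so (15) holds uniformly on compact subsets of $(0,\infty)$. The limit has a unique minimum, which is negative, at

$$u^{2\alpha-p}=\frac{p(1-\Theta)\gamma}{2\alpha\int_DZ^2}.$$

It remains to confine $\hat\kappa/k_n$ to a compact subset. Part 4 of Lemma 3 gives $\hat\kappa/k_n=O_p(1)$. For all $\kappa\le\epsilon k_n$, monotonicity and part 3 of Lemma 4 give

$$L(\kappa)-L(1)\ge n\log(Q_0/Q_1)-G(\epsilon k_n)=-\{\gamma\epsilon^p+o_p(1)\}k_n^p\ell_n.$$

For small $\epsilon$, with high probability, these values cannot compete with the minimum in (15). Thus $\hat\kappa/k_n$ converges to the minimizer above. By (9), $\hat c_n/q_n\to b$. Consequently

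$$\hat c_n\ell_n\hat\rho_n^{2\alpha-p}\to\frac{2\alpha b\int_DZ^2}{p(1-\Theta)\gamma}.$$

Substituting $\gamma$, $b$ and the order of $q_n$ gives the three cases. ∎

In the plane, the limit for the variance depends on neither the design nor the fitted smoothness. We next close the gap $\nu<\nu_0\le\alpha-1$ that Theorem 2 leaves when $d\ge3$, and obtain the full dichotomy.

**Theorem 4.** *Let $Z$ be a field of smoothness $\nu_0$, and assume Condition A. Then, in probability, $\hat\rho_n\to0$ if $\nu>\nu_0$, and $\hat\rho_n\to\infty$ if $\nu<\nu_0$.*

*Proof.* Only the case $\nu<\nu_0\le\alpha-1$ remains. Fix $\kappa_1>0$ and a small $\epsilon>0$. By Lemma 3, there is a sequence $\epsilon_n\to0$ with $\operatorname{pr}(\hat\kappa\le\epsilon_n/h)\to1$. Consider the values $t_j=2\kappa_1(1+\epsilon)^j\le\epsilon_n/h$, for $j\ge0$, and let $\mu_j=\operatorname{tr}(\Delta\Sigma_\kappa)$ at $\kappa=t_j$.

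Since $q_nnh^2\asymp h^{2(\nu_0-\alpha+1)}$, Lemma 5 gives $\min_j\mu_j/t_j^2\to\infty$. At $\kappa=t_j$, the form $Y_3^T\Delta Y_3$ has mean $\mu_j$ and, by Lemma 2, variance at most $C\mu_j$. By the inequality of Anderson (1955), adding an independent vector to $Y_3$ cannot increase the probability of a symmetric convex set. Chebyshev's inequality therefore gives

$$\sum_j\operatorname{pr}\{Q_{t_j}-Q_{\kappa_1}\le(1-\epsilon)\mu_j\}\le C\epsilon^{-2}\sum_j\mu_j^{-1}\to0.$$

Take $1<\Theta'<\Theta$, and use monotonicity between successive $t_j$. If $\epsilon$ is small enough, Lemma 5 shows that, with probability tending to one,

$$Q_\kappa-Q_{\kappa_1}\ge\Theta'q_n\{G(\kappa)-G(\kappa_1)\}\qquad(2\kappa_1\le\kappa\le\epsilon_n/h).$$

As $Q_{\kappa_1}/(nq_n)\to1$, this contradicts (9) unless $\hat\kappa<2\kappa_1$. Since $\kappa_1$ is arbitrary, $\hat\kappa\to0$. ∎

### 2.5 Prediction at New Locations

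Write $\hat Z_n(s;\rho)=g_{1/\rho}(s)$ for the kriging predictor, and $\hat v_n(s;\rho)$ for its plug-in mean squared error, with the variance estimated at that value of $\rho$. We allow $\rho=\infty$ by taking limits. The limiting predictor is a polyharmonic spline (Song et al., 2012), and $\hat c_n(\infty)=bQ_0/n$.

Inside $D$, the extreme behaviour of $\hat\rho_n$ does no harm to first order. The following result assumes no probability model and holds in every dimension.

**Theorem 5.** *Let $z$ be any surface, and let $\rho_1=\infty$. Then*

$$\frac{\hat c_n}{\hat c_n(\rho_1)}\to1,\qquad\frac{\int_D\{\hat Z_n(s;\hat\rho_n)-\hat Z_n(s;\rho_1)\}^2ds}{\int_D\hat v_n(s;\hat\rho_n)\,ds}\to0.$$

*If $z\notin H^\alpha(D)$, the same holds for every fixed $\rho_1\in(0,\infty)$.*

*Proof.* Suppose that $z\notin H^\alpha(D)$, and fix $\kappa,\kappa'>0$. Then $Q_\kappa\to\infty$. Otherwise, a subsequence of the $g_\kappa$ would converge weakly in $H^\alpha(D)$, and by Lemma 3 its limit would be $z$.

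The functions $g_\kappa/Q_\kappa^{1/2}$ are thus bounded in $H^\alpha(D)$ and tend to zero in $L^2(D)$, so they tend weakly to zero. With $\lambda=R_\kappa^{-1}z/Q_\kappa^{1/2}$, this says that $\lambda^Te_\omega\to0$, boundedly for $\omega$ in compact sets. Now $\lambda^TR_\kappa\lambda=1$, and $w_{\kappa'}/w_\kappa\to1$ as $|\omega|\to\infty$. Hence $\lambda^TR_{\kappa'}\lambda\to1$, and

$$Q_{\kappa'}\ge(\lambda^Tz)^2/\lambda^TR_{\kappa'}\lambda\sim Q_\kappa.$$

By symmetry, $Q_{\kappa'}\sim Q_\kappa$. By (10), $\limsup_n(Q_\kappa-Q_0)/Q_1$ tends to zero with $\kappa$, so also $Q_0\sim Q_1$. Then (9) and $Q_{\hat\kappa}\ge Q_0$ give the first limit.

If $z\in H^\alpha(D)$, then $Q_1$ is bounded and $Q_0$ is bounded below. Applying (9) and (10) with small $\kappa_1$ gives $Q_{\hat\kappa}\sim Q_0$.

For the second limit, (5) and (6) give

$$\int_D(g_\kappa-g_{\kappa'})^2\le Ch^{2\alpha}|Q_\kappa-Q_{\kappa'}|$$

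for all $\kappa,\kappa'$. The numerator is therefore $o(h^{2\alpha}Q_{\hat\kappa})$. For small fixed $\epsilon$, at least half of $D$ is farther than $\epsilon h$ from $S_n$. At such a point $s$, (7) applied to $S_n\cup\{s\}$ gives $\hat v_n(s;\hat\rho_n)\ge h^{2\nu}Q_{\hat\kappa}/(Cn)$. The denominator is thus at least $h^{2\alpha}Q_{\hat\kappa}/C$. ∎

Away from the sampled region, estimating and fixing the range have opposite effects. The set $D$ may have holes, so the next result covers gaps as well as extrapolation.

**Theorem 6.** *Under the conditions of Theorem 3, let $d\ge2$ and $s_0\notin\bar D$. Consider the plug-in prediction interval for $Z(s_0)$ at any nominal level in $(0,1)$.*

1. *If the range is estimated, the length tends to zero in probability, and the coverage tends to zero.*
2. *If the range is fixed at a finite value, the length tends to infinity in probability, and the coverage tends to one.*

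*Proof.* By Theorem 3, $\hat\kappa$ grows at least as fast as a power of $n$. The fitted correlations between $s_0$ and the sites are $O\{\exp(-\hat\kappa/C)\}$, while (7) bounds $\Gamma_n(\hat\rho_n)^{-1}$ by a power of $n$. So $\hat Z_n(s_0;\hat\rho_n)\to0$. Also $\hat v_n(s_0;\hat\rho_n)\le\hat\sigma_n^2\to0$. The interval shrinks to $\{0\}$, and $Z(s_0)$ has a continuous distribution. This proves part 1.

For a fixed range, the kriging variance at unit scale is bounded below, because $s_0\notin\bar D$. Hence $\hat v_n\asymp_pq_n\to\infty$. Let $\lambda$ be the vector of kriging weights. By strong convergence of projections, $\omega\mapsto\lambda^Te_\omega$ converges in $L^2(w_1^{-\alpha})$. Therefore

$$h^{2\nu}|\lambda|^2\le C\int w_{1/h}^{-\alpha}|\lambda^Te_\omega|^2d\omega\to0.$$

Lemma 2 now gives $\lambda^T\Sigma\lambda=o(q_n)$. The prediction error is thus $o_p(q_n^{1/2})$, which proves part 2. ∎

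## 3 Examples

### 3.1 The Exponential Model on an Interval

Take $\nu=1/2$, $D=(0,1)$ and equally spaced sites, including both endpoints. With $z_i=z(s_i)$, inversion of the correlation matrix gives

$$Q_\kappa=\frac{\kappa}{\sinh(\kappa h)}\sum_{i<n}(z_{i+1}-z_i)^2+\kappa\tanh(\kappa h/2)\sum_{i<n}(z_i^2+z_{i+1}^2)+\kappa(z_1^2+z_n^2).$$

Both mechanisms are visible here. The second term is close to $\kappa^2\int z^2$, and it produces the limit in Theorem 3. The third identifies $B(\beta)=z(0)^2+z(1)^2$ in Theorem 2, where $b=1/2$ and $\eta=N=1$. Thus

$$\hat\sigma_n^2\to\int_0^1Z^2\quad(\nu_0<1/2),\qquad\hat\sigma_n^2\to\{Z(0)^2+Z(1)^2\}/2\quad(\nu_0>1/2).$$

For the deterministic response $z(s)=s$, we obtain $\hat\sigma_n^2\to1/2$ and $\hat\rho_n\sim n$.

### 3.2 Conventional Choices in the Plane

Table 1 applies Theorems 2 and 3 to common smoothness values. The true range affects none of these orders.

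*Table 1. Order in probability of $\hat\rho_n$ for any quasi-uniform design when $d=2$.*

| Fitted $\nu$ | $\nu_0=1/2$ | $\nu_0=1$ | $\nu_0=3/2$ | $\nu_0=5/2$ |
|---|---|---|---|---|
| $1/2$ | correct $\nu$ | $n^{1/2}$ | $n/\log n$ | $n$ |
| $1$ | $n^{-1/4}(\log n)^{-1/2}$ | correct $\nu$ | $\log\hat\rho_n\asymp_pn^{1/4}$ | $\log\hat\rho_n\asymp_pn^{1/2}$ |
| $3/2$ | $(n\log n)^{-1/3}$ | $n^{-1/6}(\log n)^{-1/3}$ | correct $\nu$ | $n/\log n$ |

## 4 Discussion

Restricting the range to a wide compact interval is often treated as a technical convenience. Theorem 4 shows that the unrestricted estimator leaves every such interval unless the smoothness is exactly right. Fitted ranges from surveys of different densities are therefore not directly comparable, even for the same realization of the same process. A systematic drift in $\hat\rho_n$ as the data are thinned suggests an error in $\nu$, and its direction indicates the sign of the error. This gives a further reason to estimate the smoothness, as Stein (1999) advocates; Simas & Wallin (2026) give likelihood theory for doing so on grids.

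Several questions remain open. For $d\ge3$ and $\nu_0\le\alpha-1$, our results on the direction of divergence cover only grids, and we have not found the rate when $\nu<\nu_0\le\alpha-1$. Independent uniform sites are not quasi-uniform and are not covered. We also have no finite-sample error bounds. In the plane, the proof of Theorem 3 discards terms that are smaller only by a logarithmic factor, so we expect the constant there to be approached slowly.

Finally, the fitted model has a known mean and no measurement error. Theorem 2 depends on the polynomial components of the likelihood, so its form may change when a trend is removed by restricted maximum likelihood. With measurement error, we expect the frequency at which noise overtakes the signal to play the role of $1/h$, but we have not proved this.
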